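# Linear Parameter-Varying Subspace Identification: Generic Systems of Known Order Need Little Scheduling Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace identification (SID) of linear parameter-varying (LPV) state-space (SS) models usually requires exponentially many products of the scheduling signal to be linearly independent. In this paper, we show that far less determines almost every affine innovation model of known order $n$. With $q$ basis functions and $n_y$ outputs, it suffices that the scheduling signal visits $(\lceil n/n_y\rceil+1)q$ points in general position, in any order, or that it is persistently exciting of order $\lceil n/n_y\rceil+1$ in the classical linear sense. Both thresholds are optimal up to a constant factor if the inputs do not outnumber the outputs. A scalar signal that enters affinely determines almost every model of every order if and only if it is not periodic. For stationary ergodic data with exogenous scheduling, an exciting input and a stable predictor, either condition generically makes maximum-likelihood estimation consistent and asymptotically efficient, also under feedback. If the scheduling process also obeys a zero-one law, as analytic quasi-periodic signals do, a non-iterative SID scheme recovers almost every system with an asymptotic error that decays exponentially in the past window. For multisines with a fixed number of incommensurate frequencies, its cost is polynomial in the order and the window.

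## 1 Introduction

*Subspace identification* (SID) is a standard route from data to *linear parameter-varying* (LPV) *state-space* (SS) models [1–4]. Cox and Tóth [1] placed the main schemes in one framework: the sub-Markov parameters are estimated by regression, and a state is then realized by a matrix decomposition. Two of their stated aims were to relax the assumptions on the scheduling signal and to reduce the curse of dimensionality.

Both difficulties meet in one hypothesis. Each theorem of [1] assumes $ZZ^\top\succ0$, where the data matrix $Z$ contains Kronecker products of the scheduling signal over the past window. The number of rows of $Z$ is exponential in the window. Moreover, the hypothesis fails, for every data length, as soon as the scheduling signal obeys a linear recursion that fits in the window. A sinusoid is therefore excluded. This matters because the scheduling signal is often imposed by the operation of the plant.

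Other guarantees for LPV-SS models also ask for rich scheduling. Realization and structural identifiability theory compare models over *all* scheduling signals [5,6]. The universal excitation condition for switched systems in [7] requires every finite mode sequence to occur. Correlation methods use white scheduling [8,9], and recent finite-sample parameter bounds for the related bilinear class use independent random excitation [10]. Weaker conditions are known for input-output models that are linear in their parameters [11–13], among them conditions on the number of distinct scheduling values [11]. These do not transfer to SS models, whose input-output forms have a dynamic dependence on the scheduling signal. The closest earlier work is that of Felici, van Wingerden and Verhaegen [4]. For periodic scheduling, they compute time-varying observability matrices and align their bases by a null-space problem built on Kronecker products. To our knowledge, it has remained open which individual scheduling signals determine an LPV-SS model.

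This paper addresses that question. The sub-Markov parameters turn out to be a misleading guide, since a generic system is determined by signals along which almost all of these regression coefficients are ambiguous. For almost every system of known order, we prove the following.

i) Any given scheduling signal determines the system if it visits linearly many points in general position, or if it is classically persistently exciting of linear order. Linear growth is necessary. For one affine scheduling variable, the signals that work for all orders are exactly the non-periodic ones.

ii) Under either condition and standard stochastic assumptions, the *maximum-likelihood* (ML) estimate is consistent and asymptotically efficient.

iii) For scheduling processes that obey a zero-one law, there is a consistent non-iterative SID scheme that does not need $ZZ^\top\succ0$. It has polynomial size for multisines with a fixed number of incommensurate frequencies, including a single sinusoid.

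In ii) and iii), the input may be generated by feedback, but the scheduling signal is exogenous. These results are asymptotic, and we do not bound the conditioning of the problem.

We first recall the data-equations along a fixed scheduling signal (Sec. 2) and state the identification problem (Sec. 3). Identifiability is treated next (Sec. 4), followed by ML and realization based estimation (Sec. 5) and an example (Sec. 6).

## 2 The LPV data-equations along a scheduling signal

### 2.1 The data-generating system

As in [1], consider the innovation form

$$
x_{t+1}=A_tx_t+B_tu_t+K_t\xi_t,\qquad y_t=C_tx_t+D_tu_t+\xi_t, \tag{1}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $y_t,\xi_t\in\mathbb R^{n_y}$. The scheduling signal $p$ enters through known basis functions,

$$
\psi_t=[\,1\ \ \psi^{[1]}(p_t)\ \cdots\ \psi^{[n_\psi]}(p_t)\,]^\top,\qquad t\in\mathbb Z .
$$

The matrices $A_t=A(\psi_t),\dots,K_t=K(\psi_t)$ are linear functions of $\psi_t$. Their coefficients form the parameter $\theta\in\mathbb R^{n_\theta}$. All dimensions are positive, and we write

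$$
q=n_\psi+1,\qquad m=n_u+n_y,\qquad \nu=\lceil n/n_y\rceil,\qquad G=[\,B\ \ K\,].
$$

### 2.2 The open-loop data-equation

Along a fixed signal $\psi$, the map from $(u,\xi)$ to $y$ has the *Markov coefficients*

$$
h(t,t)=[\,D_t\ \ I\,],\qquad h(t,s)=C_tA_{t-1}\cdots A_{s+1}G_s\quad(t>s). \tag{2}
$$

Define

$$
\begin{aligned}
O_t&=\operatorname{col}(C_t,\ C_{t+1}A_t,\ \dots,\ C_{t+n-1}A_{t+n-2}\cdots A_t),\\
R_{t,k}&=[\,G_{t-1}\ \ \ A_{t-1}G_{t-2}\ \ \cdots\ \ A_{t-1}\cdots A_{t-k+1}G_{t-k}\,],
\end{aligned}
$$

and put $R_t=R_{t,n+1}$. Then

$$
H_t:=[\,h(t+i,t-j)\,]_{0\le i<n,\ 1\le j\le n+1}=O_tR_t,\qquad R_{t+1}=[\,G_t\ \ \ A_tR_{t,n}\,]. \tag{3}
$$

The triple $(A,G,C)$ is called *regular* if $O_t$ and $R_{t,n}$ have rank $n$ for all $t$. For each $t$, these rank conditions hold at a minimal time-invariant model, and hence outside a proper algebraic set. Thus almost every triple is regular. This definition and the following classical lemma (see, e.g., [14]) apply equally with $K$ in place of $G$.

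**Lemma 1 (Time-varying changes of basis).** *Let $(A,G,C)$ be regular.*

*(a) If a triple $(A',G',C')$ with $n$ states has the same $h(t,s)$ for all $t>s$, then it is regular, and there are unique invertible $T_t$ with*

$$
A'_tT_t=T_{t+1}A_t,\qquad G'_t=T_{t+1}G_t,\qquad C'_tT_t=C_t. \tag{4}
$$

*(b) For any sequence of $n\times n$ matrices $X_t$, the perturbation*

$$
(\delta A_t,\delta G_t,\delta C_t)=(X_{t+1}A_t-A_tX_t,\ \ X_{t+1}G_t,\ \ -C_tX_t) \tag{5}
$$

*leaves $h$ unchanged to first order. This perturbation is zero only if all $X_t$ are zero.*

**Proof.** The matrix $O_tR_{t,n}=O'_tR'_{t,n}$ has rank $n$. Hence there is a unique invertible $T_t$ with $R'_{t,n}=T_tR_{t,n}$ and $O'_tT_t=O_t$. The first blocks give the relations for $G$ and $C$. The identity $O_{t+1}A_tR_{t,n}=O'_{t+1}A'_tR'_{t,n}$ gives the one for $A$. In (b), the first variation of (2) is a telescoping sum. If (5) vanishes, then $X_tR_{t,n}=0$. ∎

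### 2.3 The predictor

With $\tilde A=A-KC$, the one-step-ahead predictor is

$$
\hat y_t(\theta)=\sum_{k\ge0}P^u_k(t)u_{t-k}+\sum_{k\ge1}P^y_k(t)y_{t-k}, \tag{6}
$$

where $P^u_0(t)=D_t$ and, for $k\ge1$,

$$
[\,P^u_k(t)\ \ P^y_k(t)\,]=C_t\tilde A_{t-1}\cdots\tilde A_{t-k+1}[\,B_{t-k}-K_{t-k}D_{t-k}\ \ \ K_{t-k}\,].
$$

Substituting the impulse response into $y_t=\hat y_t+\xi_t$ gives $h(t,t)=[\,P^u_0(t)\ \ I\,]$ and

$$
h(t,s)=[\,P^u_{t-s}(t)\ \ 0\,]+\sum_{k=1}^{t-s}P^y_k(t)\,h(t-k,s),\qquad t>s. \tag{7}
$$

This recursion is triangular. The Markov coefficients and the predictor coefficients are therefore polynomial functions of each other.

## 3 Parametric identification setting

Let $\mathcal I_\theta$ be the set of models $(TAT^{-1},TB,CT^{-1},D,TK)$ with constant invertible $T$. Its tangent vectors are given by (5) with constant $X_t$ and $\delta D=0$. We call them the *trivial directions*.

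**Definition 2.** A signal $\psi$ is *informative for order $n$* if, for Lebesgue almost every $\theta$, each model with at most $n$ states that has the same coefficients (2) along $\psi$ belongs to $\mathcal I_\theta$.

The signal is fixed first and need not be generic or random. The competing model need not be generic either. Once $\mathcal I_\theta$ is determined, so is the response to every other scheduling signal.

Let $\bar\psi_t$ be $\psi_t$ without its first entry. We consider two excitation conditions.

- **E.1** The values of $\psi$ include $(\nu+1)q$ points in *general position*, meaning that any $q$ of them are linearly independent.
- **E.2** The vectors $\operatorname{col}(1,\bar\psi_t,\dots,\bar\psi_{t+\nu})$, $t\in\mathbb Z$, span $\mathbb R^{1+(\nu+1)n_\psi}$.

Condition E.1 does not restrict the order or the speed at which the points are visited, nor the signal between the visits. For $\psi_t=[1\ \ p_t]^\top$, it says that $p$ takes at least $2\nu+2$ values. Condition E.2 is ordinary persistence of excitation of order $\nu+1$ with an offset, and involves no products. Either condition implies that the vectors $\psi_t$ span $\mathbb R^q$.

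Section 4 needs nothing more. For estimation, let $\mathcal F_t$ be generated by the entire scheduling signal and by $(u_s,y_s)$, $s\le t$. We assume that there are constants $c,\epsilon>0$ and $\rho\in(0,1)$ such that the following hold.

- **A.1** The process $(\psi,u,y,\xi)$ is stationary and ergodic, $\psi$ is bounded, and $\mathbb E\{|u_t|^2+|y_t|^2\mid\psi\}\le c$ almost surely (a.s.).
- **A.2** $\operatorname{Cov}(u_t\mid\mathcal F_{t-1})\succeq\epsilon I$, and $\xi_t\sim\mathcal N(0,\Xi)$, with $\Xi\succ0$, is independent of $(\mathcal F_{t-1},u_t)$.
- **A.3** $y_t=\hat y_t(\theta_{\rm o})+\xi_t$, and at $\theta_{\rm o}$ we have $\|\tilde A_{t-1}\cdots\tilde A_{t-k}\|\le c\rho^k$ a.s. for all $k$.

These assumptions allow an unknown, possibly nonlinear, controller with an added excitation. The realization based scheme needs one more assumption.

- **A.4** $\mathbb E\{\psi_t\psi_t^\top\}\succ0$, and every polynomial in finitely many $\psi_t$ is either a.s. zero or a.s. nonzero.

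The zero-one law in A.4 permits algebraic relations between successive scheduling values. It holds for $\psi_t=\Psi(\vartheta+t\omega)$, where $\Psi$ is real analytic on the $\kappa$-torus and the phase $\vartheta$ is uniform, because a nonzero analytic function vanishes only on a null set. This process is ergodic if the frequencies are *incommensurate*, i.e., if $\omega_1,\dots,\omega_\kappa,2\pi$ are rationally independent. The law also holds for analytic functions of a Gaussian process. It excludes switching among finitely many values.

## 4 Identifiability along a given scheduling signal

### 4.1 Main concept

By Lemma 1, the Markov coefficients fix a regular model up to a time-varying basis $T_t$. The task is to show that only a constant $T_t$ preserves the linear dependence on $\psi_t$.

**Theorem 3 (Informative scheduling signals).** *A signal that satisfies E.1 or E.2 is informative for order $n$, and the exceptional parameters lie in a proper algebraic set. Moreover, for almost every $\theta$, the kernel of the derivative of $\theta\mapsto h$ consists of the trivial directions.*

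**Proof.** Combine Lemmas 4 and 5 below. ∎

The proof uses the two channels of the innovation form separately. Write $\sigma=(A,K,C)$ for the noise model, and $\Phi(\sigma)$ for the family of its Markov coefficients with $t>s$. The noise channel reduces the possible sequences $T_t$ to a countable list that does not depend on $B$. A generic $B$ then rules out the non-constant ones.

**Lemma 4 (Local identifiability).** *Under E.1 or E.2, there is a noise model $\sigma$ with $\dim\ker d\Phi(\sigma)\le n^2$.*

**Proof.** See Appendix A. ∎

### 4.2 From local to global identifiability

Removing a discrete ambiguity by additional generic measurements is a familiar idea, cf. [15]. Here no experiment can be chosen, and the generic object is a part of the system.

**Lemma 5.** *Suppose that the vectors $\psi_t$ span $\mathbb R^q$ and that $\dim\ker d\Phi(\sigma)\le n^2$ for some $\sigma$. Then the conclusions of Theorem 3 hold.*

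**Proof.** Let $r$ be the number of parameters in $\sigma$ minus $n^2$. Select $r$ scalar components $\Phi_0$ of $\Phi$ whose derivatives are independent at one point. They are then independent outside a proper algebraic set. By Lemma 1(b), $\ker d\Phi(\sigma)$ consists of the trivial directions for almost every $\sigma$.

By Sard's theorem, the critical values of $\Phi_0$ form a null set. Its preimage is null, because $\Phi_0$ is a submersion almost everywhere. Hence almost every $\sigma$ is regular, has only trivial directions in $\ker d\Phi(\sigma)$, and is mapped to a regular value of $\Phi_0$. Fix such a $\sigma$. The level set $\mathcal M=\Phi_0^{-1}(\Phi_0(\sigma))$ is a manifold of dimension $n^2$.

If $\Phi(\sigma')=\Phi(\sigma)$, then $\sigma'$ is regular. By Lemma 1(b), its similarity orbit is an immersed manifold of dimension $n^2$, so it is open in $\mathcal M$. Distinct orbits are disjoint, so there are only countably many of them. Choose representatives $\sigma^j$, with corresponding sequences $T^j_t$ from (4).

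The set

$$
\mathcal B_j=\{B:\ T^j_{t+1}B_t\text{ is a linear function of }\psi_t\}
$$

is a linear subspace. Almost every $B$ lies outside all those $\mathcal B_j$ that are proper subspaces. Fix such a $B$ and any $D$.

Let $\theta'$ have the same coefficients (2) as $\theta$. It cannot have fewer than $n$ states, since $H_t$ has rank $n$. After a constant change of basis, its noise model is some $\sigma^j$. Write $T_t=T^j_t$. From $O'_{t+1}B'_t=O_{t+1}B_t$ we get $B'_t=T_{t+1}B_t$. Thus $B\in\mathcal B_j$, and so $\mathcal B_j$ is the whole space.

Consequently, multiplication by $T_{t+1}$ maps the finite-dimensional space

$$
\mathcal L=\{\,(w(\psi_t))_{t\in\mathbb Z}:\ w:\mathbb R^q\to\mathbb R^n\text{ linear}\,\}
$$

into itself. This map is injective, hence bijective. With $S_t=T_t^{-1}$, multiplication by $S_{t+1}$ therefore also preserves $\mathcal L$. It follows that

$$
S_{t+1}A_t,\qquad A_tS_t=S_{t+1}A'_t,\qquad S_{t+1}K_t,\qquad C_tS_t=C'_t
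$$

are all linear functions of $\psi_t$. So (5), with $X_t=S_t$ and $K$ in place of $G$, is a direction in the parameter space, and it lies in $\ker d\Phi(\sigma)$. It must equal a trivial direction. By Lemma 1(b), $S_t$ is constant. Since the $\psi_t$ span $\mathbb R^q$, we conclude that $\theta'\in\mathcal I_\theta$.

By Hilbert's basis theorem, equality of all Markov coefficients of two models is a finite system of polynomial equations. The set of exceptional $\theta$ is thus semialgebraic, by the Tarski–Seidenberg theorem. It is null by the above and Fubini's theorem, so it lies in a proper algebraic set.

Finally, suppose that a direction $\delta\theta$ gives $\delta h=0$. After subtracting a trivial direction, we have $\delta\sigma=0$. Then $O_{t+1}\delta B_t=0$ and $\delta D_t=0$ for all $t$, so $\delta\theta=0$. ∎

### 4.3 Necessity of the conditions

**Theorem 6 (Short periods).** *Let $\psi$ be periodic with period*

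$$
P<q+\frac{n_\psi\,n}{n_u+2n_y}. \tag{8}
$$

*Then, for almost every $\theta$, some model of order $n$ outside $\mathcal I_\theta$ has the same Markov coefficients along $\psi$.*

**Proof.** Put $a=n(n_u+2n_y)$ and keep $D$ fixed. The map $(A,G,C)\mapsto h$ factors through the space of $P$-periodic time-varying triples, which has dimension $P(n^2+a)$. At a regular triple, the periodic perturbations (5) form a subspace of dimension $Pn^2$ on which the derivative vanishes. The rank is therefore at most $Pa$.

By Hilbert's basis theorem, finitely many coefficients define the same fibers as all of $h$. By the constant rank theorem, the fiber through almost every point has dimension at least $q(n^2+a)-Pa$. Under (8) this exceeds $n^2\ge\dim\mathcal I_\theta$. ∎

A signal can cycle through $P$ points in general position. Hence the number of points in E.1 cannot be reduced below the right side of (8).

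Similarly, let $P=1+Ln_\psi$, and let $\psi^{[i]}_t$ be the indicator of $t\equiv iL \pmod P$. This signal is persistently exciting of order $L$ in the sense of E.2, and it satisfies (8) if $L<1+n/(n_u+2n_y)$. For $n_u\le n_y$, the thresholds in E.1 and E.2 are thus optimal within factors of 6 and 3, respectively.

**Corollary 7 (One scheduling variable).** *The signal $\psi_t=[1\ \ p_t]^\top$ is informative for every order if and only if $p:\mathbb Z\to\mathbb R$ is not periodic.*

**Proof.** A periodic signal satisfies (8) for large $n$. Conversely, suppose that both E.1 and E.2 fail for some $n$. Then $p$ takes finitely many values and obeys a recursion

$$
\gamma+\gamma_0p_t+\dots+\gamma_kp_{t+k}=0,\qquad \gamma_0\gamma_k\ne0 .
$$

If $k=0$, then $p$ is constant. Otherwise, its windows of length $k$ evolve by an invertible map and range over a finite set. Hence $p$ is periodic. ∎

For $n_\psi>1$, non-periodicity alone is not enough. Let $q=3$, and let $\psi$ take three linearly independent values: $v_3$ at even times, and $v_1$ or $v_2$ at odd times. Every function of these values is linear. So any $T_t$ that depends only on the parity of $t$ preserves the model structure, and the signal is not informative.

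## 5 Identification in closed-loop form

### 5.1 Main concept

The data determine the predictor coefficients as functions on the support of the scheduling process, even when they do not determine the sub-Markov parameters. Let $\|\cdot\|_2$ denote the mean-square norm.

**Lemma 8.** *Assume A.1–A.3. Let $\Delta=\sum_{k\ge0}\Delta^u_ku_{t-k}+\sum_{k\ge1}\Delta^y_ky_{t-k}$, where the coefficients are functions of $\psi$ with summable mean-square norms. Then $\|\Delta^u_k\|_2$ and $\|\Delta^y_k\|_2$ are at most $c_k\|\Delta\|_2$, with $c_k$ independent of $\Delta$.*

**Proof.** List the signals in the order $u_t,y_{t-1},u_{t-1},y_{t-2},\dots$. Given $\psi$ and the signals later in the list, each has conditional covariance at least $\epsilon'I$, for a fixed $\epsilon'>0$. Hence the first coefficient has norm at most $\|\Delta\|_2/\sqrt{\epsilon'}$. By A.1, the first term then has norm at most $\sqrt{c/\epsilon'}\,\|\Delta\|_2$. Subtract this term and repeat. ∎

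### 5.2 Maximum-likelihood estimation

Let $\Theta$ be any compact set that has $\theta_{\rm o}$ in its interior and on which a bound as in A.3 holds uniformly. The Gaussian ML estimate $\hat\theta_N$ minimizes over $\Theta$ the criterion

$$
V_N(\theta)=\tfrac12\log\det\frac1N\sum_{t=1}^N\big(y_t-\hat y_t(\theta)\big)\big(y_t-\hat y_t(\theta)\big)^\top .
$$

**Theorem 9 (ML estimation).** *Assume A.1–A.3, and let almost every scheduling path satisfy E.1 or E.2. Let $\theta_{\rm o}$ lie outside a null set that depends only on the law of $\psi$ and the dimensions. Then $\operatorname{dist}(\hat\theta_N,\mathcal I_{\theta_{\rm o}})\to0$ a.s. In smooth local coordinates $\eta$ of the classes $\mathcal I_\theta$, the Fisher information*

$$
F=\mathbb E\{(\partial_\eta\hat y_t)^\top\Xi^{-1}\partial_\eta\hat y_t\}
$$

*is nonsingular, and $\sqrt N(\hat\eta_N-\eta_{\rm o})\to\mathcal N(0,F^{-1})$ in distribution.*

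**Proof.** By ergodicity, the windows of almost every path form a dense subset of the support of their law, for each window length. Fix such a path that also satisfies E.1 or E.2. A polynomial in a window vanishes a.s. if and only if it vanishes along this path. Take $\theta_{\rm o}$ regular along this path and non-exceptional in Theorem 3.

The predictor coefficients and their first two derivatives decay exponentially, uniformly on $\Theta$. Initial conditions are therefore negligible, and the uniform ergodic theorem applies to $V_N$ and its first two derivatives. The limit of $V_N$ is $\frac12\log\det(\Xi+\mathbb E\{\Delta\Delta^\top\})$, where $\Delta=\hat y_t(\theta)-\hat y_t(\theta_{\rm o})$. It is minimal exactly when $\Delta=0$. By Lemma 8, (7) and Theorem 3, this means $\theta\in\mathcal I_{\theta_{\rm o}}$. Consistency follows.

The same three facts, applied to a directional derivative of $\hat y_t$, show that this derivative vanishes only in trivial directions. Thus $F\succ0$.

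The remainder is the usual argument [16]. The changes of basis that relate $\theta_{\rm o}$ to the compact set $\Theta\cap\mathcal I_{\theta_{\rm o}}$ form a compact set. Hence $\hat\theta_N$ can be moved, without changing $V_N$, to a point that tends to $\theta_{\rm o}$ on a slice transversal to $\mathcal I_{\theta_{\rm o}}$. On the slice, the Hessian of $V_N$ tends to $F$ as the point tends to $\theta_{\rm o}$. The score $(\partial_\eta\hat y_t)^\top\Xi^{-1}\xi_t$ is a stationary ergodic martingale difference sequence with covariance $F$. The martingale central limit theorem and a Taylor expansion complete the proof. ∎

### 5.3 Realization based estimation

Minimizing $V_N$ is a non-convex problem. We now construct a model by regressions and matrix decompositions only. Identify functions that agree a.s., and define the spaces

$$
\begin{aligned}
\mathcal U_k&=\operatorname{span}\{\text{entries of }\psi_t\otimes\psi_{t-1}^{\otimes2}\otimes\cdots\otimes\psi_{t-k}^{\otimes2}\},\\
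\mathcal V_k&=\operatorname{span}\{\text{entries of }\psi_{t-1}\otimes\cdots\otimes\psi_{t-k}\},\\
\mathcal V&=\mathcal V_1^{\,m}\times\cdots\times\mathcal V_{n+1}^{\,m}.
\end{aligned}
$$

The predictor coefficients at lag $k$ have entries in $\mathcal U_k$, and the rows of $R_t$ belong to $\mathcal V$. By (3), the matrix $H_t$ reveals the row space of $R_t$ at each time. The next lemma shows that membership of $\mathcal V$ selects a common basis in these row spaces.

**Lemma 10 (Constant basis).** *Assume A.4. For $\theta$ outside a proper algebraic set, $O_t$ and $R_{t,n}$ have rank $n$ a.s., and*

$$
\{r\in\mathcal V:\ r_t\in\operatorname{rowspace}H_t\ \text{a.s.}\}=\{\tau R_t:\ \tau\in\mathbb R^{1\times n}\text{ constant}\}. \tag{9}
$$

**Proof.** See Appendix B. ∎

This leads to the following scheme, with a past window $\wp\ge2n$. The predictor pre-estimation follows [1,3], and the idea of aligning time-varying subspaces comes from [4]. Sums run over the times at which the required data are available.

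1. Fit (6), truncated at lag $\wp$, by least squares, using a basis of $\mathcal U_k$ at lag $k$.
2. At each time $t$, compute $\hat h$ from (7) and form $\hat H_t$ as in (3).
3. Let $s_n(\cdot)$ be the $n$-th singular value and $(\cdot)_+$ the positive semidefinite part of a symmetric matrix. Put
$$
\hat W_t=\big(s_n(\hat H_t)^2I-\hat H_t^\top\hat H_t\big)_+ .
$$
On $\mathcal V$, solve the generalized eigenvalue problem for the quadratic form $\frac1N\sum_t r_t\hat W_tr_t^\top$ relative to $\frac1N\sum_t r_tr_t^\top$. Take orthonormal eigenvectors of the $n$ smallest eigenvalues as the rows of $\hat R_t$. Let $\hat R_{t,n}$ consist of its first $n$ blocks.
4. Set $\hat D=\hat P^u_0$, and obtain $\hat A,\hat G,\hat C$ by least squares from
$$
\hat R_{t+1}\approx[\,G(\psi_t)\ \ \ A(\psi_t)\hat R_{t,n}\,],\qquad
[\,\hat h(t,t-1)\ \cdots\ \hat h(t,t-n-1)\,]\approx C(\psi_t)\hat R_t .
$$

The full Kronecker products are never formed. To obtain a basis of $\mathcal U_k$, multiply a basis of $\mathcal U_{k-1}$ by the entries of $\psi_{t-k}^{\otimes2}$ and discard the dependent functions. The spaces $\mathcal V_k$ are treated in the same way. For fixed $\wp$ and large $N$, dependence on the data coincides with a.s. dependence.

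**Theorem 11 (SID without a Kronecker rank condition).** *Assume A.1–A.4, and let $\theta_{\rm o}$ lie outside the algebraic set of Lemma 10. There are constants $c_{\rm o}$ and $\wp_{\rm o}$ such that, for every $\wp\ge\wp_{\rm o}$, the estimate from Steps 1–4 satisfies*

$$
\limsup_{N\to\infty}\ \operatorname{dist}(\hat\theta_N,\mathcal I_{\theta_{\rm o}})\le c_{\rm o}\,\rho^{\wp}\qquad\text{a.s.} \tag{10}
$$

*In particular, it is consistent in probability if $\wp\to\infty$ sufficiently slowly.*

*If $\psi_t=\Psi(\vartheta+t\omega)$, where $\Psi$ is a trigonometric polynomial of degree at most $\delta$ in each of $\kappa$ angles, then*

$$
\dim\mathcal U_k\le\big(2\delta(2k+1)+1\big)^\kappa,\qquad\dim\mathcal V_k\le(2\delta k+1)^\kappa . \tag{11}
$$

*For fixed $\kappa$, the arithmetic cost is then $N$ times a polynomial in $\wp,n,m,q,\delta$, with matrix decompositions counted at their usual cubic cost.*

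**Proof.** See Appendix C. ∎

The bias in (10) is the truncation error that is neglected by assumption in [1]. There, reducing it to a level $\varepsilon$ takes a number of regressors that is a power of $1/\varepsilon$. Under (11), a power of $\log(1/\varepsilon)$ suffices.

**Remark 12.** Theorems 3, 9 and 11 also hold, with the same proofs, for almost every system within the common model class that has constant $C$ and $D$. The model in Appendix A has constant $C$, the direction constructed in Lemma 5 has $\delta C=-C'$, and the model in Appendix B involves only $A$ and $G$.

## 6 Example

Take $n_u=n_y=1$, $\psi_t=[1\ \ p_t]^\top$ and $p_t=\cos(\omega t+\vartheta)$, with $\omega/2\pi$ irrational. Then

$$
p_t-2\cos\omega\;p_{t-1}+p_{t-2}=0. \tag{12}
$$

The matrix $ZZ^\top$ of [1] is singular for every past window of length at least three and every $N$. Indeed, adding to the output any multiple of $u_{t-2}$ times the left side of (12) changes the sub-Markov parameters but not the data.

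This added term is realized by

$$
x^1_{t+1}=u_t,\quad x^2_{t+1}=p_tu_t,\quad x^3_{t+1}=x^1_t,\quad x^4_{t+1}=x^2_t-2\cos\omega\;p_tx^1_t,
$$

with output $p_tx^3_t+x^4_t$. Hence "almost every" cannot be replaced by "every" in Theorem 3, and the bound on the order of the competing model cannot be dropped.

Nevertheless, E.1 holds for every $n$, and A.4 holds for a uniform phase. Take $n=10$ and $\wp=20$. By (11), Step 1 has at most $2\sum_{k=0}^{20}(4k+3)=1806$ regressors, and Step 3 has dimension at most $2\sum_{k=1}^{11}(2k+1)=286$. The unreduced predictor has $2\cdot3^{20}\approx7\cdot10^9$ distinct monomials at its last lag alone.

For the same order, every signal with at least 22 levels is informative, whether periodic or not. So is every non-periodic signal with two levels. No signal of period at most five is informative.

## 7 Conclusion

We have shown that a generic LPV-SS innovation model of known order needs scheduling excitation that grows only linearly with the order, and that this growth is necessary. For one affine scheduling variable, periodicity is the only obstruction. With exogenous scheduling and the stated stochastic assumptions, the same conditions give efficient ML estimation. Under a zero-one law, a subspace scheme recovers the system without determining the sub-Markov parameters first, and it has polynomial size for multisines with a fixed number of incommensurate frequencies. Open questions are finite-sample conditioning, scheduling that depends on the noise, and a full classification of the signals that violate both E.1 and E.2.

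## Appendix A: Proof of Lemma 4

We evaluate $d\Phi$ at a model made of delay chains. The kernel then splits into small linear systems, which are treated by a degree count.

**The model.** Write $n=n_1+\dots+n_{n_y}$ with $0\le n_\alpha\le\nu$. For each $\alpha$, take linear forms $f^\alpha_0,\dots,f^\alpha_{n_\alpha}$ on $\mathbb R^q$. The last is the first coordinate, so that $f^\alpha_{n_\alpha}(\psi_t)=1$. For $n_\alpha\ge1$, set

$$
x^{\alpha,1}_{t+1}=f^\alpha_0(\psi_t)\,\xi^\alpha_t,\qquad
x^{\alpha,j+1}_{t+1}=f^\alpha_j(\psi_t)\,x^{\alpha,j}_t\quad(1\le j<n_\alpha),
$$

and let row $\alpha$ of $C$ read $x^{\alpha,n_\alpha}$. For $n_\alpha=0$, that row is zero.

Each entry of a perturbation $(\delta A,\delta K,\delta C)$ is a linear form attached to a link from a source to a target.

- The sources are $(\alpha,b)$, $0\le b\le n_\alpha$. Here $b=0$ denotes noise channel $\alpha$, and $b\ge1$ denotes a state.
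- The targets are $(\beta,e)$, $1\le e\le n_\beta+1$. Here $e=n_\beta+1$ denotes output $\beta$, and $e\le n_\beta$ denotes a state.

The direct links from noise to output are not parameters. We include them, together with the equations $\delta h(s,s)=0$ that force them to vanish. This does not change the kernel.

**Decoupling.** Fix $\alpha$, $\beta$ and $-n_\alpha\le d\le n_\beta$, and put $k=n_\beta-d$. Let $g_b$ be the form on the link $(\alpha,b)\to(\beta,b+d+1)$, where

$$
b_0:=\max(0,-d)\le b\le b_1:=\min(n_\alpha,k).
$$

To first order, exactly these links contribute to entry $(\beta,\alpha)$ of the Markov coefficient at $(s+k,s)$. Their contribution is

$$
\sum_{b=b_0}^{b_1}\ \prod_{j=0}^{b-1}f^\alpha_j(\psi_{s+j})\ \ g_b(\psi_{s+b})\prod_{j=b+1}^{k}f^\beta_{j+d}(\psi_{s+j}).
$$

The forms $f^\alpha_j$ will be chosen nonzero at every $\psi_t$. Put $\ell=b_1-b_0\le\nu$ and

$$
\lambda_j=f^\alpha_{b_0+j}\quad(0\le j<\ell),\qquad \mu_j=f^\beta_{b_0+j+d}\quad(1\le j\le\ell).
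$$

After cancelling common factors and shifting indices, the kernel equations become

$$
\sum_{b=0}^{\ell}\ \prod_{j=0}^{b-1}\lambda_j(\psi_{s+j})\ \ g_b(\psi_{s+b})\prod_{j=b+1}^{\ell}\mu_j(\psi_{s+j})=0,\qquad s\in\mathbb Z. \tag{13}
$$

Each of the $(n+n_y)^2$ links belongs to exactly one of the $2nn_y+n_y^2$ triples $(\alpha,\beta,d)$, and a triple has $\ell+1$ links. The numbers $\ell$ therefore sum to $n^2$. It suffices to choose the forms so that each system (13) has a solution space of dimension at most $\ell$.

**Under E.2.** Let every form be the first coordinate. Then (13) reads $\sum_bg_b(\psi_{s+b})=0$. By E.2, the $g_b$ are constants that sum to zero. The solution space has dimension $\ell$.

**Under E.1.** Treat the coefficients of the forms $f^\alpha_j$, $j<n_\alpha$, as independent indeterminates. The $\lambda_j$ are distinct indeterminate forms, and $\mu_j=\lambda_b$ only if $\alpha=\beta$ and $j=b-d$.

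Fix the $(\nu+1)q$ points of E.1. Choose $v_0\in\mathbb R^q$ outside all hyperplanes spanned by $n_\psi$ of them, and impose the $\ell$ constraints

$$
g_b(v_0)=0,\qquad 0\le b<\ell. \tag{14}
$$

We claim that (13)–(14) has only the zero solution over the field of rational functions in the indeterminates. This proves the lemma. Indeed, each of the finitely many systems then has a nonzero maximal minor. Almost every real choice of the forms keeps these minors, and all values $f^\alpha_j(\psi_t)$, nonzero.

After imposing (14), the coefficient matrix of (13) has $n_\psi$ columns for each block $b<\ell$ and $q$ columns for block $\ell$. Suppose that it does not have full column rank. Cramer's rule gives a nonzero solution whose coordinates are signed minors or zero. Let $b$ be the first index with $g_b\ne0$. If $b=\ell$, then (13) gives $g_\ell(\psi_t)=0$ for all $t$, which is impossible. So $b<\ell$.

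*Degree bound.* The degree of a minor in the coefficients of $\lambda_b$ is at most the sum of the column degrees. There are two cases.

1. No $\mu_j$ with $j>b$ equals $\lambda_b$. Then the columns of block $b$ have degree zero, and all others have degree at most one. The sum is at most $\ell n_\psi+1$.
2. We have $\alpha=\beta$, $d<0$ and $\mu_{b+|d|}=\lambda_b$. Then $\ell=n_\alpha-|d|$. The columns of the $|d|-1$ blocks strictly between $b$ and $b+|d|$ have degree two, and all others have degree one. The sum is $(\ell+|d|)n_\psi+1=n_\alpha n_\psi+1$.

In both cases,

$$
\deg_{\lambda_b}g_b\le\nu n_\psi+1. \tag{15}
$$

*Good points.* In Case 1, call every point of E.1 good. In Case 2, call $v$ good if $\psi_\tau=v\ne\psi_{\tau+|d|}$ for some $\tau$. A point that is not good fills a whole progression $\tau,\tau+|d|,\tau+2|d|,\dots$. Distinct such points use distinct residues modulo $|d|$, so there are at most $|d|\le\nu$ of them. We can therefore select

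$$
M=(\nu+1)q-\nu=(\nu+1)n_\psi+1
$$

good points.

For a good point $v$, take a time $\tau$ with $\psi_\tau=v$, chosen in Case 2 so that $\psi_{\tau+|d|}\ne v$. Consider (13) at $s=\tau-b$. The terms before $b$ are zero, and those after $b$ contain the linear polynomial $\lambda_b(v)$. So $\lambda_b(v)$ divides term $b$.

Apart from $g_b(v)$, the only factor of that term that can involve $\lambda_b$ is $\lambda_b(\psi_{\tau+|d|})$, in Case 2. It is not proportional to $\lambda_b(v)$, since the two vectors are distinct and both have first entry one. Hence $\lambda_b(v)$ divides $g_b(v)$.

*Contradiction.* Give arbitrary real values to all indeterminates other than those of $\lambda_b$. Let $J$ be a set of $n_\psi$ selected good points, and let $\lambda_b$ vanish on $J$. Then $g_b$ vanishes on $J$, and also on $v_0$ by (14). These vectors form a basis, so $g_b=0$ at this $\lambda_b$. By (15), the degree of $g_b$ in $\lambda_b$ is at most $M-q+1$. Lemma 13 below gives $g_b=0$ for all $\lambda_b$. As the other values were arbitrary, $g_b$ is identically zero, a contradiction. ∎

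The following lemma is a homogeneous form of the interpolation theorem of Chung and Yao [17].

**Lemma 13.** *Let $v_1,\dots,v_M\in\mathbb R^q$, $M\ge q$, be in general position. Let $\pi$ be a polynomial of degree at most $M-q+1$ in the coefficients of a linear form $\lambda$. If $\pi(\lambda)=0$ whenever $\lambda$ vanishes at $q-1$ of the points, then $\pi=0$.*

**Proof.** For an index set $J$ of size $q-1$, the forms that vanish at the $v_i$, $i\in J$, make up a line $J^\perp$. Each homogeneous part of $\pi$ vanishes on all these lines. After multiplying by a power of a coordinate, we may assume that $\pi$ is homogeneous of degree $M-q+1$.

The product $\pi_J(\lambda)=\prod_{i\notin J}\lambda(v_i)$ is nonzero on $J^\perp\setminus\{0\}$ and vanishes on the other lines. These $\binom M{q-1}$ products are thus independent. Their number equals the dimension of the space of homogeneous polynomials of degree $M-q+1$ in $q$ variables, so they form a basis. Expanding $\pi$ in this basis and evaluating on each line gives $\pi=0$. ∎

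## Appendix B: Proof of Lemma 10

Fix a window in the support of the scheduling process. At this window, $O_t$ and $R_{t,n}$ have a nonzero $n\times n$ minor for $\theta$ outside a proper algebraic set. Such a minor is not a.s. zero, so it is a.s. nonzero by A.4. In that case, $H_t$ and $R_t$ have the same row space a.s.

Let $\mathcal N(\theta)$ be the set of $r\in\mathcal V$ for which all minors of order $n+1$ of $\operatorname{col}(R_t,r_t)$ vanish a.s. It contains the rows of $R_t$. It is the kernel of a linear map between fixed finite-dimensional spaces, and this map depends polynomially on $\theta$. It therefore suffices to find one $\theta$ with $\dim\mathcal N(\theta)=n$.

Let $Y$ be the Zariski closure of the support of $(\psi_{t-1},\dots,\psi_{t-n})$ in the product of $n$ copies of the complex projective space $\mathbb P^{q-1}$. If a product of two polynomials vanishes a.s., then one factor vanishes a.s., by A.4 applied to their squared moduli. Hence $Y$ is irreducible.

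Let $Y_0\subsetneq Y$ be the closed set on which one of the $n$ vectors has first coordinate zero. For a nonzero real linear form $f$, let $Y_f\subset Y$ be the closed set on which $f$ vanishes at one of the $n$ vectors. By A.4, $f(\psi_t)\ne0$ a.s. Pick a point in each irreducible component of $Y_0$, and choose $f$ nonzero at the finitely many vectors involved. Then $Y_f$ contains no component of $Y_0$. So $Y_0\cap Y_f$ is empty or has codimension at least two in $Y$.

Let $E$ be the shift matrix, with $Ee_i=e_{i+1}$ and $Ee_n=0$. Since $m\ge2$, we can take

$$
A_t=E+f(\psi_t)E^\top,\qquad G_t=[\,e_1\ \ \ f(\psi_t)e_n\ \ \ 0\ \cdots\ 0\,].
$$

The $n$ columns of $R_{t,n}$ that come from the first column of $G$ form a unit upper triangular matrix. Any $r\in\mathcal N(\theta)$ therefore equals $\tau_tR_t$ a.s., where $\tau_t$ is a polynomial in $\psi_{t-1},\dots,\psi_{t-n}$. This expression defines a regular function on $Y\setminus Y_0$.

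Now consider the $n$ columns that come from the second column of $G$. The $k$-th of them, and the matching entry of $r$, are multilinear in $\psi_{t-1},\dots,\psi_{t-k}$. Divide both by $f(\psi_{t-1})\cdots f(\psi_{t-k})$. The resulting matrix is unit triangular after reversing its rows. Hence $\tau_t$ is also a.s. a polynomial in the vectors $\psi_{t-j}/f(\psi_{t-j})$. This expression defines a regular function on $Y\setminus Y_f$.

The two expressions agree a.s., and thus on their common domain in $Y$. So the entries of $\tau_t$ are regular outside $Y_0\cap Y_f$. We use three standard facts [18]:

- The normalization of an irreducible projective variety is irreducible and projective, and it maps to that variety by a finite surjective morphism.
- On a normal variety, a regular function extends across any closed set of codimension at least two.
- A regular function on an irreducible complex projective variety is constant.

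Pulling $\tau_t$ back to the normalization of $Y$ shows that it is constant. Therefore $\dim\mathcal N(\theta)=n$. ∎

## Appendix C: Proof of Theorem 11

Write $e=\rho^\wp+o(1)$, where $o(1)\to0$ a.s. as $N\to\infty$ with $\wp$ fixed. The constants in $O(\cdot)$ do not depend on $\wp$ or $N$.

*Steps 1 and 2.* By Lemma 8, the regressors of Step 1 have a nonsingular second-moment matrix. By ergodicity, the fit converges to the orthogonal projection of $y_t$ on their span. By A.2, this is also the projection of $\hat y_t(\theta_{\rm o})$. The truncated true predictor lies in the span. By A.1 and A.3, the projection is thus within $O(\rho^\wp)$ of $\hat y_t(\theta_{\rm o})$ in mean square.

Lemma 8 transfers this bound to the coefficients at lags $k\le2n$. These lie in fixed finite-dimensional spaces, on which the mean-square norm and the supremum norm over the support are equivalent. The matrix $\hat H_t$ uses only these lags. Hence $\hat H_t=H_t+O(e)$, uniformly in $t$.

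*Step 3.* The map $H\mapsto(s_n(H)^2I-H^\top H)_+$ is Lipschitz on bounded sets, because singular values are Lipschitz and $(\cdot)_+$ is a projection on a convex set. So $\hat W_t=W_t+O(e)$, where $W_t$ is formed from $H_t$.

The matrix $H_t$ has rank $n$ a.s., so $W_t$ is a positive multiple of the orthogonal projector on $\ker H_t$. By (9), the null space of the quadratic form $\mathbb E\{r_tW_tr_t^\top\}$ on $\mathcal V$ is spanned by the $n$ rows of $R_t$. Its next eigenvalue relative to $\mathbb E\{r_tr_t^\top\}$ is positive and independent of $\wp$. The two empirical forms differ from these by $O(e)$.

An eigenspace of a symmetric matrix that is separated by a gap from the remaining spectrum moves by $O(e)$ under a small perturbation of size $O(e)$ [19]. For sufficiently large $\wp$, it follows that

$$
\hat R_t=T_NR_t+O(e)
$$

uniformly in $t$. Here $T_N$ lies in the compact set of invertible matrices $\{T:\ T\,\mathbb E\{R_tR_t^\top\}T^\top=I\}$.

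*Step 4.* With $T_NR_t$ and $h$ in place of $\hat R_t$ and $\hat h$, the equations are solved exactly by $\theta_{\rm o}$ in the basis $T_N$, by (3). The limiting normal equations are nonsingular, uniformly over the compact set of bases. Indeed, if a linear matrix function $\Lambda$ satisfies $\Lambda(\psi_t)TR_{t,n}=0$ a.s., then $\Lambda(\psi_t)=0$ a.s., and so $\Lambda=0$ by A.4. The least-squares solution therefore has error $O(e)$, which proves (10). A diagonal choice of $\wp=\wp(N)$ gives consistency in probability.

*Cost.* The elements of $\mathcal U_k$ and $\mathcal V_k$ are trigonometric polynomials of degree at most $\delta(2k+1)$ and $\delta k$, respectively, in each angle. This gives (11). Step 1 has at most $m\sum_{k\le\wp}\dim\mathcal U_k$ regressors, and Step 3 has dimension $m\sum_{k=1}^{n+1}\dim\mathcal V_k$. Each basis is selected from at most $q^2$ times as many candidates as the preceding basis has elements. The remaining work per sample involves matrices of size polynomial in $n$, $m$ and $q$. ∎
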